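\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\e}{\vect{e}}
\newcommand{\I}{\;\middle|\;}
\newcommand{\graphs}[1]{\mathcal{G}_{#1}}
\newcommand{\hth}{\hat{\vartheta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Sharp bounds between the Szegedy number, the projection theta number and its moment hierarchy}
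\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silvestri proved that his projection theta number $\hth(G)$ is at most the Szegedy number $\vartheta^+(G)$, and that the two agree on vertex-transitive graphs. We characterize the graphs on which they agree and prove a sharp reverse inequality. It shows that the largest value of $\vartheta^+-\hth$ on $n$ nodes is exactly $\lfloor (n-1)^2/4\rfloor/n$.

We then extend the comparison to every stage $\hth_d$ of the method of moments for the projection model. The smallest value of $\hth_d$ on graphs with $\vartheta^+\geq k$ is $\Theta(\min\{k,\,1+k^2d^3/n\})$, uniformly in $n$, $k$ and $d$. In particular, $\Theta(n^{1/3})$ stages are necessary and sufficient to reach the Szegedy number up to an error less than one, or to obtain the chromatic number of every perfect graph.
\end{abstract}

\section{Introduction}

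\subsubsection*{Background}

A partition of the nodes of a graph $G$ into cliques, that is, a colouring of the complement $\overline{G}$, can be encoded by a matrix in two natural ways. The first records with a binary entry whether two nodes share a part. Its semidefinite relaxation leads to the Lov\'asz theta number \cite{Lovasz79} and, with non-negativity constraints, to the Szegedy number $\vartheta^+(G)$ \cite{Szegedy94}. The second divides each block of this matrix by its size. The result is a projection matrix, whose trace counts the parts.

Silvestri \cite{Silvestri17} relaxed the second model to the projection theta number $\hth(G)$. His main result is that $\hth(G)\leq\vartheta^+(G)$, with equality for vertex-transitive graphs. He also found graphs on $n$ nodes with a gap of $(3/\sqrt2-2-o(1))n\approx 0.1213n$, and observed numerically, on graphs with nine nodes, that a relaxation $\hth'$ derived from the first stage of the method of moments still leaves a gap. This leaves open when equality holds, how large the gap can be, and how many stages are needed to close it.

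\subsubsection*{Summary}

We answer these three questions. Let $G$ have $n$ nodes and let $t=\vartheta^+(G)$. Theorem~\ref{thm:reverse} supplies the left half of
\[
1+\frac{t(t-1)}{n}\;\leq\;\hth(G)\;\leq\;t .
\]
Equality holds on the left exactly for the complete split graphs $S_{n,k}$, which have $t=k$. A refinement for fractional $t$ gives the worst gap and the worst ratio exactly for every $n$; they are asymptotic to $n/4$ and $\sqrt n/2$. Theorem~\ref{thm:equality} characterizes equality on the right.

Our main result concerns the value $\hth_d$ of stage $d$ of the method of moments. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for all $d\geq1$ and an absolute constant $C$,
\[
\hth_d(G)\geq\frac{t^2}{t+512\,n/d^3}
\qquad\text{and}\qquad
\hth_d(S_{n,k})\leq 3+C\,\frac{k^2d^3}{n}.
\]
Hence, until $d$ reaches order $n^{1/3}$, the worst gap at stage $d$ is $\Theta(n/d^3)$ and the worst ratio is $\Theta(\sqrt{n/d^3})$. The hard instance is the problem of colouring a clique together with isolated nodes.

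\subsubsection*{Related Work}

The closest work is \cite{Silvestri17}. De Carli Silva, Coutinho, Godsil and Roberson \cite[Corollary~10]{CCGR19} proved that $\vartheta^+(G)\vartheta^-(\overline G)=n$ for $1$-walk-regular graphs and for graphs in homogeneous coherent configurations, where $\vartheta^-$ is the Schrijver number \cite{Schrijver79}. Silvestri's proof of equality therefore extends to these classes. Up to normalization, the program for $\hth$ is the Laplacian eigenvalue problem studied by G\"oring, Helmberg and Reiss \cite{GHR12}, and we use their dual. We are not aware of an earlier sharp bound on the gap, or of an analysis of the higher stages for the projection model. The method of moments is due to Lasserre \cite{Lasserre01}. In contrast to our results, the hierarchies for binary colouring models in \cite{GL08} start at the theta number.

Our proof of Theorem~\ref{thm:upper} borrows from the polynomial method in quantum query complexity. Symmetrizing over partitions and interpolating in the sizes of the parts goes back to the collision lower bounds \cite{AS04,Kutin05}. The cubic loss for polynomials bounded at reciprocals of integers is due to Zhandry \cite{Zhandry12}, and Laurent polynomials in the size of a set appear in \cite{AKKT20}. Lemma~\ref{lem:rational} is a version of Zhandry's estimate with two poles. As in \cite{CGH24}, it is derived from an inequality of Rakhmanov's type \cite{Rakhmanov07}.

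\subsubsection*{Organization of the paper}

Section~\ref{sec:prelim} collects the definitions and three auxiliary lemmas. Section~\ref{sec:theta} compares $\hth$ with $\vartheta^+$, and Section~\ref{sec:moments} does the same for $\hth_d$.

\subsection{Notation}

We write $\graphs n$ for the simple graphs on $[n]=\{1,\dots,n\}$ and $E(G)$ for the edge set of $G$. Vectors and matrices are bold. The all-ones vector, the unit vectors, the identity and the all-ones matrix are $\e$, $\e_i$, $\matr I$ and $\matr J$. The symmetric matrix $\matr R$ has entries $r_{ij}$ and columns $\vect r_i$. The order $\geq$ is entrywise and $\succeq$ is the semidefinite order. A partition $P$ has $|P|$ parts, and $|\vect z|$ is the sum of the entries of $\vect z\in\N_0^3$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Preliminaries}\label{sec:prelim}

\subsection{Theta Numbers}

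\begin{definition}
The \emph{Szegedy number} $\vartheta^+(G)$ is the common value of the dual programs
\begin{align}
&\min\left\{t\I t\matr X\succeq\matr J,\ \diag(\matr X)=\e,\ \matr X\geq\matr 0,\ x_{ij}=0\ \ \forall ij\in E(\overline G)\right\},\label{eq:min}\\
&\max\left\{\la\matr J,\matr B\ra\I \matr B\succeq\matr 0,\ \tr(\matr B)=1,\ b_{ij}\leq0\ \ \forall ij\in E(G)\right\}.\label{eq:max}
\end{align}
The \emph{Schrijver number} of the complement is
\[
\vartheta^-(\overline G)=\max\left\{\la\matr J,\matr Y\ra\I \matr Y\succeq\matr 0,\ \matr Y\geq\matr 0,\ \tr(\matr Y)=1,\ y_{ij}=0\ \ \forall ij\in E(\overline G)\right\}.
\]
\end{definition}

With the stable set number $\alpha$ and the chromatic number $\chi$, every $G\in\graphs n$ satisfies \cite{Szegedy94}
\begin{equation}\label{eq:known}
\alpha(G)\leq\vartheta^+(G)\leq\chi(\overline G),\qquad \vartheta^+(G)\,\vartheta^-(\overline G)\geq n .
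\end{equation}
The first constraint of \eqref{eq:min} is equivalent to $\left(\begin{smallmatrix}t&\e^\T\\ \e&\matr X\end{smallmatrix}\right)\succeq\matr 0$. Padding such matrices with zeros and adding them shows that $\vartheta^+$ is subadditive over partitions of the node set.

The next lemma is a form of Lov\'asz's tensor product argument \cite{Lovasz79}.

\begin{lemma}\label{lem:weights}
For $G\in\graphs n$ there is $\vect x\in[0,1]^n$ with $\sum_i x_i=\vartheta^+(G)$ and the following property. Let $\vect v_0,\dots,\vect v_n$ lie in a real space with a positive semidefinite symmetric bilinear form, with $\la\vect v_i,\vect v_j\ra\geq0$ for $ij\in E(G)$ and $\la\vect v_i,\vect v_j\ra=0$ for $ij\in E(\overline G)$. Then
\[
\|\vect v_0\|^2\geq\sum_{i\in[n]}x_i\left(2\la\vect v_0,\vect v_i\ra-\|\vect v_i\|^2\right).
\]
\end{lemma}
\begin{proof}
Let $t=\vartheta^+(G)$ and let $\matr B$ be optimal in \eqref{eq:max}. For $\vect c>\vect 0$, the matrix $\Diag(\vect c)\matr B\Diag(\vect c)$ is feasible after normalizing its trace. Thus $t\sum_i c_i^2b_{ii}-\vect c^\T\matr B\vect c\geq0$, with equality at $\vect c=\e$. The gradient vanishes there, so $\matr B\e=t\diag(\matr B)=:\vect x$.

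Let $\vect w_1,\dots,\vect w_n$ have Gram matrix $t\matr B$, and put $\vect w_0=\frac1t\sum_i\vect w_i$. Then $\|\vect w_0\|=1$ and $\la\vect w_0,\vect w_i\ra=\|\vect w_i\|^2=x_i$, so $0\leq x_i\leq1$ by Cauchy--Schwarz. Now expand
\[
0\leq\Big\|\vect w_0\otimes\vect v_0-\sum_{i\in[n]}\vect w_i\otimes\vect v_i\Big\|^2
\]
and use $\la\vect w_i,\vect w_j\ra\la\vect v_i,\vect v_j\ra\leq0$ for distinct $i,j\in[n]$.
\end{proof}

\subsection{Combinatorial projection matrices}

For a partition $P$ of $[n]$, let $r_{ij}(P)=1/|S|$ if $i$ and $j$ lie in the same part $S$, and $r_{ij}(P)=0$ otherwise. The matrix $\matr R(P)$ is a doubly stochastic projection of trace $|P|$. By \cite{Silvestri17}, the partitions of $G$ into cliques correspond to the non-negative symmetric solutions of
\begin{equation}\label{eq:model}
\matr R\e-\e=\vect 0,\qquad r_{ij}=0\quad\forall ij\in E(\overline G),\qquad r_{ij}(r_{il}-r_{jl})=0\quad\forall i,j,l\in[n].
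\end{equation}

\begin{definition}[\cite{Silvestri17}]
The \emph{projection theta number} of $G$ is
\begin{equation}\label{eq:hat}
\hth(G)=\min\left\{\tr(\matr R)\I \matr R\succeq\matr 0,\ \matr R\geq\matr 0,\ \matr R\e=\e,\ r_{ij}=0\ \ \forall ij\in E(\overline G)\right\}.
\end{equation}
\end{definition}

\begin{example}\label{ex:split}
For $k\in[n]$, the \emph{complete split graph} $S_{n,k}\in\graphs n$ has all edges except those inside $[k]$. By \eqref{eq:known}, $\vartheta^+(S_{n,k})=\chi(\overline{S_{n,k}})=k$. The matrix
\[
\frac1n\matr J_n+\frac1n\begin{pmatrix}k\matr I_k-\matr J_k&\matr 0\\ \matr 0&\matr 0\end{pmatrix}
\]
is feasible in \eqref{eq:hat}, so $\hth(S_{n,k})\leq1+k(k-1)/n$.
\end{example}

\subsection{Univariate Polynomials}

We use four classical facts, see \cite{BE95,Szego75}. Let $p$ be a real polynomial of degree at most $D$.
\begin{itemize}
\item Markov: if $|p|\leq1$ on an interval of length $\ell$, then $|p'|\leq2D^2/\ell$ there.
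\item Bernstein: if $|p|\leq1$ on $[-1,1]$, then $|p'(x)|\leq D/\sqrt{1-x^2}$ on $(-1,1)$.
\item Chebyshev: if $|p|\leq1$ on $[-\frac12,\frac12]$, then $|p|\leq4^D$ on $[-1,1]$.
\item Luk\'acs: if $D=2m+1$ and $p\geq0$ on $[0,a]$, then $p=x\sigma_1^2+(1-x/a)\sigma_2^2$ for polynomials $\sigma_1,\sigma_2$ of degree at most $m$.
\end{itemize}

\begin{lemma}\label{lem:rational}
Let $S>0$ be real, let $\Psi$ be a real polynomial in two variables of degree at most $D$, where $D\geq1$, and put $\varphi(s)=\Psi\big(\frac1s,\frac1{S-s}\big)$. Suppose that $|\varphi(s)|\leq1$ for all integers $0<s<S$.
\begin{enumerate}[(i)]
\item We have $|\varphi(s)|\leq2$ for all real $s$ with $80D\leq s\leq S-80D$.
\item If $S\geq1280D^3$ and $|s-S/2|\leq1$, then $\varphi(s)=\Psi(0,0)+O(D^3/S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $s_0$ in this range and let $\ell=\min(s_0,S-s_0)\geq80D$. The function
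\[
p(x)=\varphi(s_0+\ell x)\,(1-x^2)^D\Big(1-\frac{\ell^2x^2}{(S-\ell)^2}\Big)^D
\]
is a polynomial of degree at most $4D$, since both poles cancel and $\varphi$ is bounded at infinity. Let $g(x)=p(x)(1-x^2)^{4D}$ and $A=\max_{[-1,1]}|g|$; we may assume $A>0$. Then $\deg g\leq12D$, and $|g|\leq1$ on a grid of spacing $1/\ell$ in $(-1,1)$.

On $[-\frac12,\frac12]$ we have $|p|\leq(4/3)^{4D}A$, so $|p|\leq(16/3)^{4D}A$ on $[-1,1]$. Hence $|g|$ attains the value $A$ at a point with $1-x^2\geq3/16$, and so with $|x|<0.91$. There is a grid point within distance $1/(160D)$ of it, and Bernstein's inequality gives $|g'|\leq36DA$ on $[-0.94,0.94]$. Therefore $A\leq1+36A/160$, and $|\varphi(s_0)|=|g(0)|\leq A\leq2$.

(ii) Put $\xi=1/s$ and $\eta=1/(S-s)$. The function $\frac12(\varphi(s)+\varphi(S-s))$ is a symmetric polynomial in $\xi,\eta$, and $\xi\eta=(\xi+\eta)/S$. So it equals $q(\xi+\eta)$, where $\deg q\leq D$ and $q(0)=\Psi(0,0)$. By (i), $|q|\leq2$ on $[4/S,1/(80D)]$, an interval of length at least $1/(160D)$. Iterating Markov's inequality gives $|q^{(i)}(4/S)|\leq2(320D^3)^i$. By Taylor's formula,
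\[
|\Psi(0,0)-\varphi(S/2)|=|q(0)-q(4/S)|\leq2\big(\exp(1280D^3/S)-1\big)=O(D^3/S).
\]
Finally, take $s_0=S/2$ in the proof of (i). Then $g(x)=\varphi(s_0+s_0x)(1-x^2)^{6D}$ and $|g'(x)|\leq72D$ for $|x|\leq2/S$. This gives $\varphi(s)=\varphi(S/2)+O(D/S)$ for $|s-S/2|\leq1$.
\end{proof}

The next lemma follows by the argument of Ehlich and Zeller \cite{EZ64}.

\begin{lemma}\label{lem:linear}
Let $h$ be a real polynomial of degree at most $D$, and let $N\geq2D^2+1$ be an integer. If $|h(j)|\leq1+j$ for $j=0,\dots,N$, then $h(2)-2h(1)+h(0)=O(D^2/N)$.
\end{lemma}
\begin{proof}
The polynomial $g(x)=(h(x)-h(0))/x$ satisfies $|g(j)|\leq3$ for $j\in[N]$. Let $A=\max_{[1,N]}|g|$. By Markov's inequality, $|g'|\leq2D^2A/(N-1)\leq A$ on $[1,N]$. Hence $A\leq3+A/2$, so $A\leq6$. The second difference equals $2(g(2)-g(1))$, which has modulus at most $24D^2/(N-1)$.
\end{proof}

\section{The projection \texorpdfstring{$\vartheta$}{theta}-number}\label{sec:theta}

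\subsection{The reverse inequality}

\begin{theorem}\label{thm:reverse}
Let $G\in\graphs n$, and write $t=\vartheta^+(G)=k+\theta$ with $k$ an integer and $0\leq\theta<1$. Then
\[
\hth(G)\geq1+\frac{k(k-1)+2k\theta}{n}=1+\frac{t(t-1)+\theta(1-\theta)}{n},
\]
with equality if and only if $G$ is isomorphic to $S_{n,k}$.
\end{theorem}
\begin{proof}
Let $\matr R$ be optimal in \eqref{eq:hat}, with Gram vectors $\vect g_i$, and put $\vect v_0=\sum_i\vect g_i$. Then $\|\vect v_0\|^2=n$ and $\la\vect v_0,\vect g_i\ra=1$, so $a_i:=nr_{ii}\geq1$ by Cauchy--Schwarz. If $a_i=1$, then $\vect g_i=\vect v_0/n$. In that case $r_{ij}=1/n$ for all $j$, and $i$ is adjacent to every other node. Note that
\[
n(\hth(G)-1)=\sum_i(a_i-1).
\]
This settles the complete graph $S_{n,1}$. For all other graphs, $k\geq2$ by \eqref{eq:known}.

Lemma~\ref{lem:weights} with $\vect v_i=\vect g_i/r_{ii}$ gives $\sum_i x_i/a_i\leq1$. Order the nodes so that $a_1\geq\dots\geq a_n$. Since $\vect x\in[0,1]^n$ has sum $k+\theta$,
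\begin{equation}\label{eq:harmonic}
\frac1{a_1}+\dots+\frac1{a_k}+\frac{\theta}{a_{k+1}}\leq1,
\end{equation}
where the last term is omitted if $\theta=0$.

Suppose that $\theta=0$. By Cauchy--Schwarz, $a_1+\dots+a_k\geq k^2$, which proves the bound. Equality forces $a_i=1$ for all $i>k$, so these nodes are adjacent to all others. An edge inside $[k]$ would then give $t\leq\chi(\overline G)\leq k-1$. Hence $G=S_{n,k}$. Conversely, this graph attains the bound by Example~\ref{ex:split}.

Suppose that $\theta>0$, and put $w=a_{k+1}-\theta>0$. Now \eqref{eq:harmonic} gives $a_1+\dots+a_k\geq k^2+k^2\theta/w$, so it suffices to show that
\[
k^2\theta/w+(a_{k+1}-1)>2k\theta .
\]
If $w<k/2$, the first term is enough. Otherwise $w\geq1$, so $a_{k+1}-1=w-(1-\theta)\geq\theta w$. The left side is then at least $\theta(k^2/w+w)\geq2k\theta$. Equality would require both $w=1$ and $w=k$, which is impossible.
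\end{proof}

\begin{corollary}\label{cor:gap}
For every $n$,
\begin{align*}
\max_{G\in\graphs n}\big(\vartheta^+(G)-\hth(G)\big)&=\frac1n\left\lfloor\frac{(n-1)^2}{4}\right\rfloor,\\
\max_{G\in\graphs n}\frac{\vartheta^+(G)}{\hth(G)}&=\max_{k\in[n]}\frac{kn}{n+k(k-1)}=\Big(\frac12+o(1)\Big)\sqrt n .
\end{align*}
Both maxima are attained only by complete split graphs.
\end{corollary}
\begin{proof}
The bound $\beta(t)$ of Theorem~\ref{thm:reverse} is continuous, and affine between consecutive integers. So $t-\beta(t)$ and $t/\beta(t)$ attain their maxima on $[1,n]$ at integers $k$, where the bound is attained by $S_{n,k}$. It remains to note that $k-\beta(k)=(k-1)(n-k)/n$, and that the bound is strict for all other graphs.
\end{proof}

\subsection{The case of equality}

The identity $\vartheta^+(G)\vartheta^-(\overline G)=n$ implies $\hth(G)=\vartheta^+(G)$ \cite{Silvestri17}. It is not necessary, as $K_1\cup K_2$ shows. However, every graph with $\hth=\vartheta^+$ is assembled from graphs that satisfy it.

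\begin{theorem}\label{thm:equality}
A graph $G\in\graphs n$ satisfies $\hth(G)=\vartheta^+(G)$ if and only if there are a partition $V_1,\dots,V_m$ of $[n]$, with induced subgraphs $G_1,\dots,G_m$, and vectors $\vect v_1,\dots,\vect v_n\in\R^n$ such that
\begin{enumerate}[(i)]
\item $\vartheta^+(G)=\sum_p\vartheta^+(G_p)$, and $\vartheta^+(G_p)\,\vartheta^-(\overline{G_p})=|V_p|$ for every $p$;
\item $\|\vect v_i\|^2=1-1/\vartheta^-(\overline{G_p})$ for $i\in V_p$, and $\|\vect v_i-\vect v_j\|^2\geq2$ for $ij\in E(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The feasible points of \eqref{eq:hat} are the positive semidefinite matrices
\[
\matr R=\matr I-\sum_{ij\in E(G)}r_{ij}(\e_i-\e_j)(\e_i-\e_j)^\T,\qquad r_{ij}\geq0 .
\]
In this form the program and its dual are strictly feasible. As in \cite{GHR12}, duality gives
\begin{equation}\label{eq:dual}
\hth(G)=\max\Big\{\sum_i(1-\|\vect v_i\|^2)\;\Big|\;\|\vect v_i-\vect v_j\|^2\geq2\ \ \forall ij\in E(G)\Big\}.
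\end{equation}
So (i) and (ii) imply $\hth(G)\geq\sum_p|V_p|/\vartheta^-(\overline{G_p})=\vartheta^+(G)$. The opposite inequality holds by \cite{Silvestri17}.

Conversely, let $\hth(G)=\vartheta^+(G)=t$ and let $\matr X$ be optimal in \eqref{eq:min}. We use the scaling from \cite{Silvestri17}. As $\matr X$ is symmetric and non-negative with positive diagonal, there is $\vect c>\vect 0$ such that $\matr R=\Diag(\vect c)\matr X\Diag(\vect c)$ is doubly stochastic \cite{BPS66}. Then $\matr R$ is feasible in \eqref{eq:hat}, so $\|\vect c\|^2=\tr(\matr R)\geq t$. From $\matr I\succeq\matr R$ and $t\matr R\succeq\vect c\vect c^\T$ we get
\[
t\|\vect c\|^2\geq t\,\vect c^\T\matr R\vect c\geq\|\vect c\|^4\geq t\|\vect c\|^2 .
\]
Thus $\matr R$ is optimal and $\sum_{i<j}r_{ij}(c_i-c_j)^2=0$. Let $V_1,\dots,V_m$ be the connected components of the support of $\matr R$. On $V_p$, the diagonal $r_{ii}=c_i^2$ has a constant value $\rho_p$.

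Let $\vect v_1,\dots,\vect v_n$ be optimal in \eqref{eq:dual}. By complementary slackness, $\sum_jr_{ij}\vect v_j=\vect 0$, and $\|\vect v_i-\vect v_j\|^2=2$ whenever $i\neq j$ and $r_{ij}>0$. Therefore
\[
2(1-r_{ii})=\sum_jr_{ij}\|\vect v_i-\vect v_j\|^2=\|\vect v_i\|^2+\sum_jr_{ij}\|\vect v_j\|^2 .
\]
Since $\matr I+\matr R$ is invertible, the only solution is $\|\vect v_i\|^2=1-\rho_p$ for $i\in V_p$. Hence $\la\vect v_i,\vect v_j\ra\leq-\rho_p$ on the edges of $G_p$. Every $\matr Y$ feasible for $\vartheta^-(\overline{G_p})$ then satisfies $0\leq\sum_{i,j} y_{ij}\la\vect v_i,\vect v_j\ra\leq1-\rho_p\la\matr J,\matr Y\ra$, so $\vartheta^-(\overline{G_p})\leq1/\rho_p$.

The block $\matr R_p$ of $\matr R$ on $V_p$ is positive semidefinite and doubly stochastic, so $\matr R_p\succeq\matr J/|V_p|$. Inserting $\matr R_p/\rho_p$ into \eqref{eq:min} gives $\vartheta^+(G_p)\leq\rho_p|V_p|$. By \eqref{eq:known}, both of these bounds are equalities. As $\sum_p\rho_p|V_p|=\tr(\matr R)=t$, conditions (i) and (ii) follow.
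\end{proof}

\section{Extension with the Method of Moments}\label{sec:moments}

We now apply the method of moments to the minimization of $\tr(\matr R)$ over the non-negative solutions of \eqref{eq:model}. Polynomials are in the variables $r_{ij}=r_{ji}$.

\begin{definition}\label{def:stage}
For $d\geq1$, let $\hth_d(G)$ be the infimum of $L(\tr(\matr R))$ over all linear functionals $L$ on the polynomials of degree at most $2d$ such that
\begin{enumerate}[(i)]
\item $L(1)=1$;
\item $L(gh)=0$ for every left-hand side $g$ in \eqref{eq:model} and every $h$ with $\deg(gh)\leq2d$;
\item $L(Mf^2)\geq0$ for every monomial $M$, including $M=1$, and every $f$ with $\deg(Mf^2)\leq2d$.
\end{enumerate}
\end{definition}

We write $\equiv$ for identities that follow from \eqref{eq:model} without raising the degree. They are respected by $L$, also after multiplication by a polynomial, as long as the degree is at most $2d$. The basic ones are
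\begin{equation}\label{eq:rules}
r_{ij}^2\equiv r_{ij}r_{ii}\equiv r_{ij}r_{jj},\qquad
\sum_lr_{il}r_{jl}\equiv\sum_lr_{il}r_{ij}\equiv r_{ij}.
\end{equation}

\begin{remark}
By \eqref{eq:rules}, the matrix $L(\matr R)=\sum_iL(\vect r_i\vect r_i^\T)$ is feasible in \eqref{eq:hat}. Its summands also satisfy the constraints that define $\hth'$ in \cite[Section~5]{Silvestri17}. Hence
\[
\hth(G)\leq\hth'(G)\leq\hth_1(G)\leq\hth_2(G)\leq\dots\leq\chi(\overline G).
\]
\end{remark}

\subsection{A lower bound for all graphs}

The binary model is obtained from the projection model by dividing $r_{ij}$ by $r_{ii}$. We replace $1/r_{ii}$ by the polynomial $(1-q(r_{ii}))/r_{ii}$, where $q$ is given by the next lemma.

\begin{lemma}\label{lem:q}
For every integer $m\geq1$ there is a univariate polynomial $q$ with $\deg q\leq2m$ and $q(0)=1$ such that, for each $i\in[n]$,
\[
1-(1+m^3r_{ii})\,q(r_{ii})^2\equiv\sum_\nu M_\nu f_\nu^2
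\]
with monomials $M_\nu$ and $\deg(M_\nu f_\nu^2)\leq4m+1$.
\end{lemma}
\begin{proof}
Let $b_j(u)=\prod_{l=1}^j(1-lu)$. Then $b_j(r_{ii})\equiv\sum r_{il_1}\cdots r_{il_j}$, where the sum is over all sequences of $j$ distinct nodes different from $i$. Indeed, by $\matr R\e\equiv\e$ and \eqref{eq:rules}, multiplying one summand by $\sum_{l\notin\{i,l_1,\dots,l_j\}}r_{il}$ has the same effect as multiplying it by $1-(j+1)r_{ii}$.

The Chebyshev polynomial $T_{2m+1}$ is odd and takes the value $(-1)^m$ at $w_0=\sin\frac{\pi}{4m+2}$. So
\[
\tau(u)=(-1)^m\,\frac{w_0\,T_{2m+1}(w)}{w},\qquad\text{where } w^2=w_0^2+(1-w_0^2)(m+1)u,
\]
is a polynomial of degree $m$ with $\tau(0)=1$. For $0\leq u\leq\frac1{m+1}$ we have $w^2\leq1$, and $\cot\frac{\pi}{4m+2}\geq m$ gives $w^2/w_0^2\geq1+m^3u$. Thus $(1+m^3u)\tau^2\leq1$ on this interval. By the theorem of Luk\'acs,
\[
1-(1+m^3u)\tau^2=u\sigma_1^2+(1-(m+1)u)\sigma_2^2,\qquad\deg\sigma_1,\deg\sigma_2\leq m .
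\]
Put $q=b_m\tau$. Since $1-b_m=\sum_{j=1}^mju\,b_{j-1}$, we obtain
\[
1-(1+m^3u)q^2=(1+b_m)\sum_{j=1}^mju\,b_{j-1}+u(b_m\sigma_1)^2+b_mb_{m+1}\sigma_2^2 .
\]
At $u=r_{ii}$, the right side has the required form.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $G\in\graphs n$, $t=\vartheta^+(G)$ and $d\geq1$. Then
\[
\hth_d(G)\geq\frac{t^2}{t+512\,n/d^3}.
\]
\end{theorem}
\begin{proof}
For $d\leq4$ this follows from Theorem~\ref{thm:reverse}, which gives $\hth(G)\geq t^2/n$. Let $d\geq5$ and $m=\lfloor(d-1)/4\rfloor\geq d/8$. Take $\vect x$ from Lemma~\ref{lem:weights} and $q$ from Lemma~\ref{lem:q}. Write $q(u)=1-up(u)$, $q_i=q(r_{ii})$ and $p_i=p(r_{ii})$. For a feasible $L$, set
\[
A=\sum_ix_iL(q_i^2)\geq0 .
\]
On tuples of polynomials of degree at most $d$, the form $\la\vect f,\vect g\ra=L(\sum_af_ag_a)$ is positive semidefinite. We apply Lemma~\ref{lem:weights} to it twice.

First take the matrices $\vect v_0=\matr R$ and $\vect v_i=p_i\,\vect r_i\vect r_i^\T$. By \eqref{eq:rules},
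\[
\|\vect v_0\|^2=L(\tr(\matr R)),\qquad\la\vect v_0,\vect v_i\ra=L(p_ir_{ii}),\qquad\la\vect v_i,\vect v_j\ra=L(p_ip_jr_{ij}^2)=L(p_i^2r_{ij}^2).
\]
The last expression is non-negative and vanishes on $E(\overline G)$. As $p_ir_{ii}=1-q_i$, the lemma gives
\begin{equation}\label{eq:first}
L(\tr(\matr R))\geq\sum_ix_iL(1-q_i^2)=t-A .
\end{equation}

Next take $\vect v_0=\e$ and $\vect v_i=\mu q_i^2\vect r_i$ with $\mu\in\R$; these have degree at most $4m+1\leq d$. Again $\la\vect v_i,\vect v_j\ra=\mu^2L(r_{ij}q_i^4)$ is non-negative and vanishes on $E(\overline G)$. With $B=\sum_ix_iL(r_{ii}q_i^4)$, we get $n\geq2\mu A-\mu^2B$ for all $\mu$, and so $A^2\leq nB$.

Multiply the identity of Lemma~\ref{lem:q} by $q_i^2$ and apply $L$. This gives
\[
m^3L(r_{ii}q_i^4)\leq L(q_i^2)-L(q_i^4)\leq L(q_i^2)-L(q_i^2)^2 .
\]
Summing with weights $x_i$ and using Cauchy--Schwarz yields $m^3B\leq A-A^2/t$. With $N=n/m^3$, we conclude that $A^2\leq N(A-A^2/t)$, so $A\leq Nt/(t+N)$. By \eqref{eq:first}, $L(\tr(\matr R))\geq t^2/(t+N)$, and $N\leq512n/d^3$.
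\end{proof}

\subsection{A matching upper bound}

In this subsection $G=S_{n,k}$ and $\lambda=\hth_d(S_{n,k})\in[1,k]$. Call a partition of $[n]$ \emph{proper} if the nodes $1,\dots,k$ lie in different parts. These are the partitions of $G$ into cliques. We evaluate polynomials at $P$ by substituting $\matr R(P)$. The group $\Gamma$ of permutations fixing $[k]$ pointwise acts on the proper partitions, and $\E_P$ denotes the average over the orbit of $P$.

We first show that $|P|-\lambda$ is, on average, close to the squared norm of a vector $\vect f(P)$ of polynomials of low degree. We then choose three proper partitions for which $\vect f(P_1)+\vect f(P_2)-\vect f(P_3)$ has squared norm at most about $3-\lambda$.

\begin{lemma}\label{lem:certificate}
On the proper partitions, $|P|-\lambda$ is a finite sum of functions $Mf^2$, where $M$ is a monomial and $\deg(Mf^2)\leq2d$.
\end{lemma}
\begin{proof}
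Consider the functions $Mf^2$ whose values sum to $1$. They form a compact set, since there are finitely many $M$ and, for each, $\sqrt Mf$ ranges over the unit sphere of a finite-dimensional space. This set lies in a hyperplane missing the origin, so the convex cone it generates is closed.

If $|P|-\lambda$ were outside the cone, some linear functional $L$ on the functions of $P$ would be non-negative on the cone and satisfy $L(\tr(\matr R))<\lambda L(1)$. The left side is non-negative, so $L(1)>0$. Then $L/L(1)$ would be feasible in Definition~\ref{def:stage} with value less than $\lambda$.
\end{proof}

\begin{lemma}\label{lem:squares}
There is a finite tuple $\vect f$ of polynomials of degree at most $2d$ such that every proper partition $P$ whose parts have size at least $s\geq1$ satisfies
\[
\Big(1-\frac{40d^2}{s}\Big)(|P|-\lambda)\leq\E_P\|\vect f\|^2\leq|P|-\lambda .
\]
\end{lemma}
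\begin{proof}
Consider a term $Mf^2$ with $M\neq1$ and $\deg M+\deg f\leq2d$. We replace it, independently of $P$, by a sum of terms $M'g^2$ with $\deg M'=\deg M-1$ and $\deg g\leq\deg f+1$. The average $\E_P$ of this sum will lie between $(1-20d/s)\E_P[Mf^2]$ and $\E_P[Mf^2]$. Starting from Lemma~\ref{lem:certificate}, at most $2d$ rounds of replacements then prove the claim.

View $M$ as a multigraph with an edge $ij$ for each factor $r_{ij}$. Suppose that some edge $ij$ lies on a cycle, where loops and pairs of parallel edges count as cycles, and write $M=r_{ij}M'$. Wherever $M'\neq0$, the nodes $i$ and $j$ share a part, so $r_{ij}=r_{ii}=\sum_lr_{il}^2$. Hence $Mf^2=\sum_lM'(r_{il}f)^2$, with no loss.

Now let $M$ be a forest. If a component contains two nodes of $[k]$, the term vanishes on the proper partitions and we drop it. Otherwise $M$ has a leaf $w\notin[k]$, and we write $M=r_{uw}M'$. Let $W$ consist of $w$ and of all nodes outside $[k]$ that do not occur in $M$. For $j\in W$, put $f_j(Q)=f((wj)Q)$, where $(wj)$ is a transposition and $f_w=f$. Define
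\[
g=|W|^{-1/2}\sum_{j\in W}r_{uj}f_j,\qquad\rho=\sum_{j\in W}r_{uj}.
\]
Lagrange's identity reads
\begin{equation}\label{eq:lagrange}
|W|\,M'g^2=\sum_{j\in W}M'\rho\,r_{uj}f_j^2-\sum_{j,l\in W,\ j<l}M'r_{uj}r_{ul}(f_j-f_l)^2 .
\end{equation}
The permutations of $W$ belong to $\Gamma$ and fix $u$, $M'$ and $\rho$. So each term of the first sum has average $\E_P[\rho Mf^2]$. The part containing $u$ has at most $4d$ nodes outside $W$: at most $4d-1$ from $M$, and at most one from $[k]$. Thus $1-4d/s\leq\rho\leq1$ on the orbit of $P$.

It remains to bound the average of the second sum by $(16d|W|/s)\,\E_P[Mf^2]$. If $r_{uj}r_{ul}\neq0$ at a partition $Q$, then $(jl)Q=Q$. So the terms with $w\in\{j,l\}$ vanish. For the other terms, put $Q'=(wj)Q$. Then $(wl)Q=(wl)(jl)Q=(jl)Q'$, and the value of the term at $Q$ is at most
\[
\tfrac1s\,M(Q')\big(f(Q')-f((jl)Q')\big)^2 .
\]
This bound is trivial if $r_{uj}r_{ul}=0$ at $Q$. Since these transpositions $(jl)$ fix $M$, the second sum has average at most
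\[
\frac2s\,\E_P[Mf\,\Lambda f],\qquad\text{where }\ \Lambda f=\sum_{j,l\in W\setminus\{w\},\ j<l}\big(f-f\circ(jl)\big).
\]
The operator $\Lambda$ acts on the polynomials of degree at most $2d$. A monomial of such degree involves at most $4d$ nodes, so at most $4d|W|$ of the transpositions move it. In the monomial basis, the columns of $\Lambda$ therefore have $\ell_1$-norm at most $8d|W|$, which bounds the modulus of every eigenvalue.

Moreover, $\Lambda$ is symmetric for the positive semidefinite form $(h,h')\mapsto\E_P[Mhh']$. It induces a self-adjoint operator on the quotient by the null space of this form, with the same bound on the eigenvalues. Hence $\E_P[Mf\,\Lambda f]\leq8d|W|\,\E_P[Mf^2]$, as required.
\end{proof}

Fix $\vect f$ as in Lemma~\ref{lem:squares}, and define
\[
K(P,P')=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\la\vect f(\sigma P),\vect f(\sigma P')\ra .
\]
This is a positive semidefinite kernel on the proper partitions, with $K(P,P)=\E_P\|\vect f\|^2$. In particular,
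\begin{equation}\label{eq:bounded}
|K(P,P')|\leq\max\{|P|,|P'|\}.
\end{equation}
It is also a $\Gamma$-invariant polynomial of degree at most $D:=4d$ in the entries of $\matr R(P)$ and $\matr R(P')$. We evaluate it on the following pairs.

\begin{definition}
A \emph{layout} is a finite set of \emph{cells}, each of type $1$, $2$ or $3$, together with two \emph{home cells}: a cell $Z$ of type $1$ or $3$, and a cell $Z'$ of type $2$ or $3$. We allow $Z=Z'$. The \emph{count} of a layout is the vector $\vect z\in\N_0^3$ listing the number of cells of each type. A vector is \emph{admissible} if it is a count, that is, if $z_1+z_3\geq1$ and $z_2+z_3\geq1$.

For an integer $s$ with $0<s<n/(k|\vect z|)$, we \emph{realize the layout at scale $s$} as follows. The cells become disjoint subsets of $[n]$, each divided into $k$ numbered \emph{atoms} of size $s$. The other $n-k|\vect z|s$ nodes form the \emph{rest}. Each atom has one distinguished node, its \emph{leader}, and the leader of atom $i$ of $Z$ is the node $i$. The realization is the following pair $(P,P')$.
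\begin{itemize}
\item The parts of $P$ are the rest, the cells of type $2$, and the atoms of all other cells.
\item For $P'$, take as parts the rest, the cells of type $1$, and the atoms of all other cells. Then, for each $i\in[k]$, exchange the leaders of atom $i$ of $Z$ and atom $i$ of $Z'$.
\end{itemize}
Both partitions are proper and have at most $k|\vect z|+1$ parts.
\end{definition}

The function $\kappa$ in the next lemma depends only on the count, and not on the choice of home cells.

\begin{lemma}\label{lem:structure}
There is a function $\kappa$ on the admissible vectors with the following property. Fix a layout with count $\vect z$ and a vector $\vect y\in\N_0^3$. For $j\in\N_0$, add cells to reach the count $\vect z+j\vect y$, keeping the home cells. Then there is a polynomial $\Phi$ of degree at most $D$ such that, for all $j$ and all realizations $(P,P')$ at a scale $s$,
\[
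K(P,P')=\Phi\Big(j,\ \frac1s,\ \frac1{n-k|\vect z+j\vect y|s}\Big),
\]
and $\Phi(j,0,0)=\kappa(\vect z+j\vect y)$ for all $j\in\N_0$.
\end{lemma}
\begin{proof}
Let $H$ be a multigraph in which every edge is labelled by $P$ or $P'$, some nodes are pinned to distinct elements of $[k]$, and the other nodes are free. Put
\[
\hom_H=\sum_\phi\ \prod_{ab\in E(H)}r_{\phi(a)\phi(b)}(\text{label of }ab),
\]
where $\phi$ runs over all maps to $[n]$ that respect the pins. The $\Gamma$-average of a monomial is a multiple of such a sum, restricted to maps that send the free nodes injectively into $[n]\setminus[k]$. The full sum differs from the restricted one by restricted sums with equally many edges and fewer free nodes. By induction, $K$ is a fixed linear combination of functions $\hom_H$ with at most $D$ edges.

Since $\hom_H$ is multiplicative over components, it suffices to prove the statement for $\hom_H$ in place of $K$, with degree bound $q$, when $H$ is connected with $q$ edges. Let $p$ be the number of free nodes.

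Call the rest, each non-home cell and the set $Z\cup Z'$ a \emph{region}. Each region is a union of parts in both partitions, so every map with a non-zero contribution has its image in one region. Divide $Z\cup Z'$ into classes: the individual leaders, and the atoms without their leaders. On each pair of classes, $s\matr R(P)$ and $s\matr R(P')$ are constant, with values in $\{0,1/k,1\}$ that do not depend on $s$ or $j$. The classes have sizes $1$ and $s-1$. So the contribution of $Z\cup Z'$ is $s^{-q}$ times a polynomial in $s$ of degree at most $p$. There are three cases.

\emph{$H$ is a tree with at most one pinned node.} Both matrices are doubly stochastic. Summing over free leaves repeatedly gives $\hom_H=1$ if there is a pinned node, and $\hom_H=n$ otherwise.

\emph{$H$ has a pinned node and is not such a tree.} Then $q>p$, and only $Z\cup Z'$ contributes. So $\hom_H$ is a polynomial in $1/s$ of degree at most $q$ with constant term zero.

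\emph{$H$ has no pinned node and is not a tree.} Then $q\geq p\geq1$. If the rest has size $m$, it contributes $(1/m)^{q-p}$. A non-home cell of type $i$ contributes $\gamma_i(1/s)^{q-p}$, where $\gamma_i$ depends only on $H$, $k$ and $i$. The numbers of these cells are affine in $j$, so $\hom_H$ is a polynomial of degree at most $q$ in $j$, $1/s$ and $1/m$. In $Z\cup Z'$, the exchange only affects maps that hit a leader, and these do not contribute to the coefficient of $s^{p-q}$. Hence the value of the polynomial at $1/s=1/m=0$ is $0$ if $q>p$, and $1+\sum_i\gamma_i(z_i+jy_i)$ if $q=p$.

In each case, the value at $(j,0,0)$ depends only on $H$ and $\vect z+j\vect y$.
\end{proof}

Let $\Delta_{\vect y}\kappa(\vect z)=\kappa(\vect z+\vect y)-\kappa(\vect z)$ and $\varepsilon=k^2D^3/n$.

\begin{lemma}\label{lem:affine}
There is an absolute constant $C_0$ such that the following holds for $n\geq C_0kD^3$.
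\begin{enumerate}[(i)]
\item If $(P,P')$ realizes a layout with two cells and count $\vect z$ at scale $\lfloor n/(4k)\rfloor$, then $K(P,P')=\kappa(\vect z)+O(\varepsilon)$.
\item $\kappa(2\e_3)+\kappa(\e_1+\e_2)-\kappa(\e_1+\e_3)-\kappa(\e_2+\e_3)=O(\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:structure} with $|\vect z|,|\vect y|\leq5$. For $j\in\N_0$, put
\[
S_j=\frac{n}{k|\vect z+j\vect y|}\geq\frac{n}{5k(1+j)},\qquad
\varphi_j(s)=\Phi\Big(j,\ \frac1s,\ \frac1{k|\vect z+j\vect y|(S_j-s)}\Big).
\]
By \eqref{eq:bounded}, $|\varphi_j(s)|\leq6k(1+j)$ for all integers $0<s<S_j$. For large enough $C_0$, Lemma~\ref{lem:rational}(ii) gives
\begin{equation}\label{eq:close}
\varphi_j(s)=\kappa(\vect z+j\vect y)+O(\varepsilon)\qquad\text{for } j\in\{0,1,2\} \text{ and } |s-S_j/2|\leq1 .
\end{equation}
The case $j=0$, $|\vect z|=2$ is (i).

For (ii), observe that
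\[
h(j):=\varphi_j(S_j/2)=\Phi\Big(j,\ \frac{2k(|\vect z|+j|\vect y|)}{n},\ \frac2n\Big)
\]
is a polynomial in $j$ of degree at most $D$. Let $N=\lfloor n/(800kD)\rfloor-1$. For $j=0,\dots,N$ we have $S_j\geq160D$, so $|h(j)|\leq12k(1+j)$ by Lemma~\ref{lem:rational}(i). For large enough $C_0$ we have $N\geq2D^2+1$, and Lemma~\ref{lem:linear} gives $h(2)-2h(1)+h(0)=O(kD^2/N)=O(\varepsilon)$. Together with \eqref{eq:close}, this shows that
\begin{equation}\label{eq:second}
\Delta_{\vect y}^2\kappa(\vect z)=O(\varepsilon)\qquad\text{for admissible }\vect z\text{ and }\vect y\in\N_0^3\text{ with }|\vect z|,|\vect y|\leq5 .
\end{equation}
Squaring $\Delta_{\vect u+\vect v}=(1+\Delta_{\vect u})\Delta_{\vect v}+\Delta_{\vect u}$ gives
\[
2\Delta_{\vect u}\Delta_{\vect v}=\Delta_{\vect u+\vect v}^2-(1+\Delta_{\vect u})^2\Delta_{\vect v}^2-(1+2\Delta_{\vect v})\Delta_{\vect u}^2 .
\]
Adding vectors from $\N_0^3$ preserves admissibility. So \eqref{eq:second} implies $\Delta_{\vect u}\Delta_{\vect v}\kappa(\e_3)=O(\varepsilon)$ for $\vect u,\vect v\in\N_0^3$ with $|\vect u|,|\vect v|\leq2$. The left side of (ii) equals
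\[
\Delta_{\e_3}^2\kappa(\e_1+\e_2)-\Delta_{\e_1+\e_2}\Delta_{\e_3}\kappa(\e_3)+\Delta_{\e_1}\Delta_{\e_2}\kappa(\e_3),
\]
and each of the three terms is $O(\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $1\leq k\leq n$ and $d\geq1$,
\[
\hth_d(S_{n,k})\leq3+C\,\frac{k^2d^3}{n}.
\]
\end{theorem}
\begin{proof}
If $n<C_0kD^3$, then $\lambda\leq k\leq C_0\varepsilon$ and we are done. Otherwise let $s=\lfloor n/(4k)\rfloor$. Take two cells $Z_1,Z_2$, each with $k$ atoms of size $s$, where the leaders of $Z_1$ are $1,\dots,k$. Define three proper partitions, each with the rest as one part:
\begin{itemize}
\item $P_1$ splits $Z_1$ into atoms and keeps $Z_2$ whole;
\item $P_2$ splits $Z_2$ into atoms, keeps $Z_1$ whole, and then exchanges the leaders of the two cells;
\item $P_3$ splits both cells into atoms.
\end{itemize}
Then $|P_1|=|P_2|=k+2$ and $|P_3|=2k+1$, and all parts have size at least $s$. Write $K_{ab}=K(P_a,P_b)$. The following pairs realize layouts at scale $s$:
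\[
\begin{array}{c|cccc}
\text{pair}&(P_3,P_3)&(P_1,P_2)&(P_3,P_2)&(P_1,P_3)\\ \hline
\text{types of }Z_1,Z_2&3,3&1,2&1,3&3,2\\
\text{home cells }Z,Z'&Z_1,Z_1&Z_1,Z_2&Z_1,Z_2&Z_1,Z_1
\end{array}
\]
By Lemma~\ref{lem:affine}, $K_{33}+K_{12}-K_{32}-K_{13}=O(\varepsilon)$. Test the positive semidefinite matrix $(K_{ab})$ on the vector $(1,1,-1)$ and use Lemma~\ref{lem:squares}:
\begin{align*}
0&\leq K_{11}+K_{22}-K_{33}+2\,(K_{33}+K_{12}-K_{32}-K_{13})\\
&\leq2(k+2-\lambda)-(2k+1-\lambda)+\frac{40d^2(2k+1)}{s}+O(\varepsilon)\\
&=3-\lambda+O(\varepsilon).
\end{align*}
Since $\varepsilon=64k^2d^3/n$, the theorem follows.
\end{proof}

\subsection{The gap at every stage}

\begin{corollary}\label{cor:stages}
There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}[(i)]
\item For all $1\leq k\leq n$ and $d\geq1$,
\[
\min\left\{\hth_d(G)\I G\in\graphs n,\ \vartheta^+(G)\geq k\right\}=\Theta\big(\min\{k,\ 1+k^2d^3/n\}\big).
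\]
\item For $1\leq d\leq cn^{1/3}$,
\[
\max_{G\in\graphs n}\big(\vartheta^+(G)-\hth_d(G)\big)=\Theta\Big(\frac n{d^3}\Big),\qquad
\max_{G\in\graphs n}\frac{\vartheta^+(G)}{\hth_d(G)}=\Theta\Big(\sqrt{\frac n{d^3}}\Big).
\]
\item The least $d$ such that $\hth_d(G)>\vartheta^+(G)-1$ for all $G\in\graphs n$ is $\Theta(n^{1/3})$. So is the least $d$ such that $\lceil\hth_d(\overline G)\rceil=\chi(G)$ for all perfect $G\in\graphs n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\hth_d\geq1$ and $\hth_d(S_{n,k})\leq k$.

For (ii), put $t=\vartheta^+(G)$ and $N=512n/d^3$. By Theorem~\ref{thm:lower}, the gap is at most $tN/(t+N)<N$, and the ratio is at most $\min\{t,1+N/t\}\leq1+\sqrt N$. We may assume $C\geq1$ in Theorem~\ref{thm:upper}. For $k=\lfloor n/(2Cd^3)\rfloor$, the graph $S_{n,k}$ has gap at least $k/2-3$. If $c$ is small enough, then $k\geq12$ and this gap is at least $k/4\geq3$. For $k=\lfloor\sqrt{n/d^3}\rfloor$, the graph $S_{n,k}$ has ratio at least $k/(3+C)$.

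For (iii), the gap is less than $1$ once $d\geq8n^{1/3}$, and it is at least $3$ for some $S_{n,k}$ while $d\leq cn^{1/3}$. The second statement follows because $\overline{S_{n,k}}$ is perfect, and $\hth_d(\overline G)\leq\chi(G)=\vartheta^+(\overline G)$ for perfect $G$.
\end{proof}

As $\hth\leq\hth'\leq\hth_1$, the relaxation $\hth'$ of \cite{Silvestri17} also has worst gap $\Theta(n)$ and worst ratio $\Theta(\sqrt n)$ as $n\to\infty$.

\section{Conclusion}

The inequality $\hth\leq\vartheta^+$ has a sharp converse, and we described the cases of equality on both sides. For the method of moments, the loss against the Szegedy number is governed by $n/d^3$. No fixed stage improves the worst gap or ratio by more than a constant factor, and the projection model needs $\Theta(n^{1/3})$ stages to reach what the binary model gives at once.

The factor $n/d^3$ is the price of dividing by $r_{ii}$. Polynomials of degree $d$ can imitate this division on parts of size up to about $d^3$, and Theorem~\ref{thm:upper} shows that no other certificate does essentially better.

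We do not know whether the additive constant $3$ in Theorem~\ref{thm:upper} can be replaced by $1$. It is also open how many stages are needed for the stronger variant in which the trace is fixed by an equation that may itself be multiplied by polynomials.

\end{document}
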